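\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Size}{\mathrm{Size}}

\title{On the Uniform Validity of Robust Kernel Goodness-of-Fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust kernel Stein discrepancy (KSD) test of Liu and Briol asks whether the data come from a KSD ball around a model. Its bootstrap threshold was shown to control the Type-I error asymptotically, for one null distribution at a time and under a fourth moment condition. Uniform control was left open. In this paper, we show that the unmodified test has asymptotic Type-I error at most half its nominal level, uniformly over non-degenerate classes with a uniformly integrable moment. The order of this moment lies between one and two, and equals one for the most common kernels. For bounded Stein kernels, we determine exactly the radii for which the test is uniformly valid on the whole ball; for the other radii its size is one. We then show that adding an explicit term to the threshold gives a test that is valid at every sample size on the whole ball, for unbounded Stein kernels too and with no moment condition. For dissipative models and inverse multi-quadric kernels, this test attains the minimax separation rate, which is slower than $n^{-1/2}$ when the kernel decays slowly.
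\end{abstract}

\section{Introduction}

A goodness-of-fit test compares a model $P$ with independent observations from an unknown distribution $Q$. Tests based on the kernel Stein discrepancy \citep[KSD;][]{chw,llj} use the model only through its score function, so they apply when the normalizing constant is out of reach. Since small departures from a model are often harmless, \citet{lb} replaced the null hypothesis $Q=P$ by the hypothesis that $Q$ lies in a KSD ball of radius $\theta$ around $P$. Their \emph{robust KSD test} rejects when the empirical KSD exceeds $\theta$ by more than a bootstrap quantile.

Their main theorem shows that this test is consistent, and that its limiting rejection probability is at most the nominal level $\alpha$ under each \emph{fixed} null distribution, provided that the weighted score has a finite fourth moment. A robust test, however, is meant to protect against the least favorable perturbation of the model, and that perturbation may change with the sample size $n$. The relevant guarantee is therefore one that is \emph{uniform} over the null. \citet[Section 4.1]{lb} leave the uniform validity of their test as an open question.

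Existing work gives uniform guarantees under restrictive conditions. The robust tests of \citet{sz} and \citet{sk}, and the deviation-bound test in the appendix of \citet{lb}, are valid in finite samples but need bounded kernels. General bootstrap theory needs uniformly integrable second moments even for a scalar mean \citep{rs}, and the recent bounds of \citet{cd} for Hilbert-space norms use fourth moments and a condition on the covariance spectrum. \citet{mr} obtain finite-sample validity with unbounded Stein kernels, but not for a KSD-ball null. \citet{lg} study the reversed hypothesis and prove pointwise control. Some restriction may seem unavoidable. The KSD is the norm of the mean of a feature that is usually unbounded; the bootstrap of a mean can fail under infinite variance \citep{ath}, and no non-trivial test about an unrestricted mean is uniformly valid \citep{bsav}.

We show that Stein kernels can escape these obstructions, because Stein features of very different magnitudes are nearly orthogonal. We quantify this by a \emph{localization order} $\eta\in[0,1]$. It equals one for all bounded Stein kernels, and also for the usual unbounded ones when the score is Lipschitz. Table~\ref{tab} compares our results with those of \citet{lb}. Our contributions are as follows.
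\begin{enumerate}
\item In Section~\ref{sec:orig}, we study the robust KSD test without modifying it. Its asymptotic Type-I error is at most $\alpha/2$, uniformly over non-degenerate classes with a uniformly integrable moment of order $\max(1,2-2\eta)$. For bounded Stein kernels we answer the open question by a necessary and sufficient condition on $\theta$.
\item In Section~\ref{sec:new}, we add a data-dependent term of order $n^{-\eta}$ to the threshold, and prove finite-sample validity on the whole ball without moment conditions. For inverse multi-quadric (IMQ) kernels and dissipative models, we show that the resulting separation rate $n^{-\min(1/2,\eta)}$ is minimax optimal, and that the moment order $2-2\eta$ above cannot be lowered.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Stein kernel & Moment under null & Type of control & Bound\\
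\midrule
\citet{lb}, bootstrap & any & $4$ & pointwise, limit & $\alpha$\\
\citet{lb}, deviation & bounded & none & uniform, finite $n$ & $\alpha$\\
Theorem~\ref{thm:ui}, same bootstrap & any & $\max(1,2-2\eta)$ & uniform, limit & $\alpha/2$\\
Theorem~\ref{thm:ball}, same bootstrap & bounded & none & uniform, with rate & $\alpha/2+o(1)$\\
Theorem~\ref{thm:finite}, corrected & order $\eta>0$ & none & uniform, finite $n$ & $\alpha$\\
\bottomrule
\end{tabular}
\caption{Type-I error guarantees for KSD-ball nulls. Theorems~\ref{thm:ui} and~\ref{thm:ball} take $\alpha<1/4$ and need a non-degeneracy condition, which holds when $\theta^2<\inf_xu(x,x)$.}
\label{tab}
\end{table}

\section{Background}

We first fix notation and recall the robust KSD test. We write $|\cdot|$ for the Euclidean norm, and $\mathcal C^j_b$ for the functions on $\R^d$ whose derivatives of order $0,\dots,j$ are continuous and bounded. The letters $c,C$ denote positive constants that may change from line to line.

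\subsection{The Stein Kernel and Its Feature Map}

We work throughout under the assumptions of \citet{lb}. The model $P$ has a positive, continuously differentiable density $p$ on $\R^d$, and its score $\bs_p=\nabla\log p$ satisfies $\E_P|\bs_p|<\infty$. The base kernel is $w(x)h(x-y)w(y)$, where $w\in\mathcal C_b^1$ and $h\in\mathcal C^2_b$ is positive semi-definite with $h(0)>0$. With $a=w\bs_p+\nabla w$, the Stein kernel is
\begin{equation}\label{eq:u}
\begin{split}
u(x,y)={}&a(x)^\top a(y)\,h(x-y)+\big(w(x)a(y)-w(y)a(x)\big)^\top\nabla h(x-y)\\
&-w(x)w(y)\,\nabla^\top\nabla h(x-y).
\end{split}
\end{equation}
It is continuous and positive semi-definite. Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put
\[
\varphi(x)=u(\cdot,x),\qquad \rho(x)=\big(1+u(x,x)\big)^{1/2},\qquad
\kappa=\inf_xu(x,x),\qquad \tau=\sup_xu(x,x)\le\infty .
\]
Since $u(x,x)=h(0)|a(x)|^2+w(x)^2|\nabla^\top\nabla h(0)|$, the functions $\rho$, $1+|a|$ and $1+|w\bs_p|$ agree up to constant factors. By ``moments'' we always mean moments of $\rho(X)$.

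The KSD is $D(Q,P)=\sup_{\|g\|\le1}|\E_Qg|$ \citep[Theorem 1]{barp}, taken to be infinite unless every $g\in\cH$ is $Q$-integrable. If $\E_Q\rho<\infty$, then $\mu_Q=\E_Q\varphi(X)$ exists as a Bochner integral and $D(Q,P)=\|\mu_Q\|$. Stein's identity states that $\mu_P=0$ \citep[Proposition 1]{gm}.

\subsection{The Robust KSD Test}

Fix $\theta>0$ and $\alpha\in(0,1)$. The null hypothesis is $Q\in\cB_\theta=\{Q:D(Q,P)\le\theta\}$. Given an independent sample $\X_n=(X_1,\dots,X_n)$ from $Q$, with $n\ge2$, define
\[
\hat\mu=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad D(\X_n)=\|\hat\mu\|,\qquad
D_W(\X_n)=\Big\|\frac1n\sum_{i=1}^n(W_i-1)\varphi(X_i)\Big\|,
\]
where $W\sim\mathrm{Multinomial}(n;1/n,\dots,1/n)$ is independent of the data. Let $q_n$ be the smallest $t$ with $\Pr(D_W(\X_n)\le t\mid\X_n)\ge1-\alpha$. The robust KSD test rejects on the event
\[
\cR_n=\{D(\X_n)-\theta>q_n\}.
\]
The main theorem of \citet{lb} states that, if $\E_Q\rho^4<\infty$, then $\limsup_n\Pr_Q(\cR_n)\le\alpha$ for $Q\in\cB_\theta$, and $\Pr_Q(\cR_n)\to1$ otherwise. We will also use
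\[
\Size_n=\sup_{Q\in\cB_\theta}\Pr\nolimits_Q(\cR_n),\qquad
M_n=\frac1n\sum_{i=1}^n\rho(X_i)^2 .
\]

\section{The (Non-)Uniform Validity of the Robust KSD Test}\label{sec:orig}

Section~\ref{sec:loc} introduces the property of Stein kernels on which our results rest. We then study the test on subsets of the ball in Section~\ref{sec:ui}, and on the whole ball in Section~\ref{sec:ball}.

\subsection{Common Stein Kernels are Localized}\label{sec:loc}

A region of probability much smaller than $1/n$ is rarely sampled. If the features in that region could cancel the mean of the remaining features, then a null distribution could imitate an alternative. The next definition limits such cancellation.

\begin{definition}[Localization order]\label{def}
The Stein kernel has \emph{order} $\eta\in[0,1]$, with constant $C_0\ge1$, if for every $\varepsilon\in(0,1]$ there are continuous positive semi-definite kernels $u_1,u_2$ with $u=u_1+u_2$ and, for all $x,y$,
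\[
|u_1(x,y)|\le C_0\,\varepsilon^{\eta-1}\rho(y)^2,\qquad u_2(y,y)\le C_0\,\varepsilon^{\eta}\rho(y)^2 .
\]
\end{definition}

The following result identifies the order of the standard kernels. Its proof is in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item Every Stein kernel has order $0$, and every bounded one has order $1$.
\item Suppose that $\rho(x)\le C\rho(y)(1+|x-y|)^r$ for some $r>0$ and all $x,y$. If $h$ is a squared-exponential kernel, then $u$ has order $1$. If $h(z)=(1+|z|^2/\ell^2)^{-\beta}$ is an IMQ kernel, with $\beta,\ell>0$, then $u$ has order $\min(1,2\beta/r)$.
\item If $u$ has order $\eta$, then $|u(x,y)|\le2C_0\,\rho(x)^{1-\eta'}\rho(y)^{1+\eta'}$ for all $x,y$ and $\eta'\in[0,\eta]$.
\end{enumerate}
\end{lemma}

The growth condition holds with $r=1$ if $a$ is Lipschitz, and with general $r$ if $\rho(x)\asymp(1+|x|)^r$. In particular, a Lipschitz score and the default untilted IMQ kernel ($w\equiv1$, $\beta=1/2$) give order $1$, even when $u$ is unbounded.

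\begin{remark}[Related ideas]
Bounded functions inside $\cH$ are used by \citet{barp} to establish separation properties of the KSD. Bounds on $u(\cdot,y)$ that depend on $y$ are used by \citet{mr} to construct test martingales. Definition~\ref{def} is a quantitative version of these two ideas.
\end{remark}

\subsection{The Test is Uniformly Calibrated under Weak Moment Conditions}\label{sec:ui}

Our first theorem applies to every kernel allowed by \citet{lb}, since one may always take $\eta=0$. It is proved in Appendix~\ref{app:ui}.

\begin{theorem}\label{thm:ui}
Suppose $u$ has order $\eta$, and let $s=\max(1,2-2\eta)$.
\begin{enumerate}
\item (Uniform calibration) Let $\alpha<1/4$, and let $\cQ\subseteq\cB_\theta$ satisfy
\begin{equation}\label{eq:class}
\lim_{t\to\infty}\sup_{Q\in\cQ}\E_Q\big[\rho^s\ind\{\rho>t\}\big]=0
\qquad\text{and}\qquad
\inf_{Q\in\cQ}\E_Q\|\varphi(X)-\mu_Q\|>0 .
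\end{equation}
Then
\[
\limsup_{n\to\infty}\ \sup_{Q\in\cQ}\ \Pr\nolimits_Q(\cR_n)\le\frac\alpha2 .
\]
The second condition in \eqref{eq:class} can be omitted if $\theta^2<\kappa$, or if $\cQ$ consists of one distribution.
\item (Consistency) If $\E_Q\rho<\infty$ and $Q\notin\cB_\theta$, then $\Pr_Q(\cR_n)\to1$.
\end{enumerate}
\end{theorem}

Compared with the theorem of \citet{lb}, the supremum is now taken before the limit, the bound is halved, and the fourth moment is replaced by a moment of order at most two. When $\eta\ge1/2$, a first moment is enough, so the Stein feature may have infinite variance. The bootstrap need not be consistent in that case. The proof only needs it to be accurate in one direction of $\cH$, and localization makes the feature better behaved in that direction.

\begin{remark}[The factor one half]
The factor arises because a two-sided quantile is used for a one-sided deviation. For a fixed $Q$ with enough moments, this can already be seen from the delta method. It follows that, for $\alpha<1/8$, the test can be run at nominal level $2\alpha$ and still has asymptotic level $\alpha$. The factor cannot be reduced in general. If $h\equiv w\equiv1$, $P=N(0,1)$ and $Q=N(\theta,1)$, then $D(\X_n)$ is the absolute sample mean and $\Pr_Q(\cR_n)\to\alpha/2$.
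\end{remark}

\subsection{Calibration on the Whole Ball Depends on the Radius}\label{sec:ball}

We next take the supremum over all of $\cB_\theta$. The proof of the following result is in Appendix~\ref{app:ball}.

\begin{theorem}\label{thm:ball}
\begin{enumerate}
\item (Small radius) Suppose $u$ has order $1$, $\theta^2<\kappa$ and $\alpha<1/4$. There is a constant $C$, depending only on $(C_0,\theta,\kappa,\alpha)$, such that for all $n\ge2$ and $\delta\in(0,1/2]$,
\[
\sup_{Q\in\cB_\theta}\Pr\nolimits_Q\big(\cR_n\cap\{M_n\le\delta n\}\big)\le\frac\alpha2+C\sqrt\delta\,\log^2(1/\delta).
\]
In particular, if $u$ is bounded, then $\Size_n\le\alpha/2+O(n^{-1/2}\log^2n)$.
\item (Large radius) For any Stein kernel and all $n$, we have $\Size_n=1$ if $\kappa\le\theta^2<\tau$, and $\Size_n=0$ if $\theta^2\ge\tau$.
\end{enumerate}
\end{theorem}

This settles the question of \citet{lb} for bounded Stein kernels and $\alpha<1/4$. Outside the trivial case $\theta^2\ge\tau$, in which the ball contains every distribution, \emph{the test is uniformly valid if and only if $\theta^2<\kappa$}. For unbounded kernels of order $1$, the first part replaces a moment assumption by a condition that can be checked on the data, namely that $M_n/n$ is small.

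\begin{remark}[Choice of weight and radius]
To tolerate a fraction $\epsilon_0\in(0,1)$ of outliers, \citet{lb} set $\theta=\epsilon_0\tau^{1/2}$. The test is then uniformly valid on the ball exactly when $\epsilon_0<(\kappa/\tau)^{1/2}$. Consider their example with $P=N(0,I_d)$, an IMQ kernel $h$ and $w(x)=(1+|x|^2)^{-b}$. For $b=1/2$, we have $|a(x)|\ge|x|w(x)$, and hence $\kappa\ge\min(1,|\nabla^\top\nabla h(0)|)>0$. For $b>1/2$ we have $\kappa=0$, and for $b<1/2$ the Stein kernel is unbounded. Their choice $b=1/2$ is thus the only one that gives both a bounded Stein kernel and uniform validity at small radii.
\end{remark}

\section{Finite-Sample Valid Tests without Moment Conditions}\label{sec:new}

We now modify the threshold so as to remove all the restrictions on $\alpha$, $\theta$ and $Q$. We then show that the exponents in our results are optimal.

\subsection{A Corrected Robust KSD Test}

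Suppose $u$ has order $\eta$ with constant $C_0$. For $\lambda\ge0$, the \emph{corrected test} rejects on the event
\[
\cR_n^\lambda=\Big\{D(\X_n)-\theta>q_n+\frac{\lambda C_0M_n}{\theta\,n^{\eta}}\Big\}.
\]
The correction uses only the diagonal of the Gram matrix, and $\lambda=0$ gives the original test. The next result is proved in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
Suppose $u$ has order $\eta\in(0,1]$. Let $\theta>0$, $\alpha\in(0,1)$ and $n\ge2$.
\begin{enumerate}
\item (Calibration) For every $\lambda\ge3$,
\[
\sup_{Q\in\cB_\theta}\Pr\nolimits_Q(\cR_n^\lambda)\le\frac\alpha2+\frac{1500\log^2\lambda}{\lambda}.
\]
\item (Power) If $\lambda\ge0$, $\E_Q\rho^2\le A$ and $D(Q,P)\ge\theta+\Delta$ with $\Delta>0$, then
\[
1-\Pr\nolimits_Q(\cR^\lambda_n)\le\frac1\Delta\Big((1+\alpha^{-1/2})\sqrt{\frac An}+\frac{\lambda C_0A}{\theta n^\eta}\Big).
\]
\item (Consistency) If $\lambda\ge0$ is fixed, $\E_Q\rho^{2/(1+\eta)}<\infty$ and $Q\notin\cB_\theta$, then $\Pr_Q(\cR_n^\lambda)\to1$.
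\end{enumerate}
\end{theorem}

A value of $\lambda$ that depends only on $\alpha$ therefore gives level $\alpha$ at every sample size and for every distribution in the ball. Under a fixed distribution with a finite second moment, the correction is of order $n^{-\eta}$. It is negligible on the $n^{-1/2}$ scale of the bootstrap quantile when $\eta>1/2$, and is of order $1/n$ for the standard kernels. Finite-sample validity at no first-order cost was obtained for the mean of bounded scalar data by \citet{rw}; here the features need not be bounded. The numerical constant has not been optimized and is too large to guide the choice of $\lambda$ in practice.

\subsection{The Exponents Cannot be Improved}

For $\alpha<1/2$ and $A>0$, define the \emph{minimax separation} $\Delta_n^*$ as the infimum of all $\Delta>0$ for which some test, possibly randomized, has level $\alpha$ on $\cB_\theta$ and power at least $1-\alpha$ at every $Q$ with $D(Q,P)\ge\theta+\Delta$ and $\E_Q\rho^2\le A$. The following result is proved in Appendix~\ref{app:sharp}.

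\begin{theorem}\label{thm:sharp}
Let $w\equiv1$, and let $h$ be an IMQ kernel with exponent $\beta>0$. Suppose that, for some $r\in(0,2d]$ and all sufficiently large $|x|$,
\begin{equation}\label{eq:diss}
x^\top\bs_p(x)\le-c|x|^{r+1},\qquad|\bs_p(x)|\le C|x|^r .
\end{equation}
Then $u$ has order $\eta=\min(1,2\beta/r)$, and the following hold for every $\theta>0$.
\begin{enumerate}
\item (Minimax rate) For $\alpha<1/2$ and all sufficiently large $A$, we have $\Delta_n^*\asymp n^{-\min(1/2,\eta)}$ as $n\to\infty$. The corrected test attains this rate.
\item (Moment order) Let $\eta<1/2$ and $1\le s'<2-2\eta$. There are $Q_n\in\cB_\theta$, each with finite moments of all orders, such that $\sup_n\E_{Q_n}\rho^{s'}<\infty$ and $\Pr_{Q_n}(\cR_n)\to1$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

Here $\kappa>0$, so the second part applies in particular when $\theta^2<\kappa$. A bounded moment makes all lower moments uniformly integrable, and hence the order $2-2\eta$ in Theorem~\ref{thm:ui} is sharp for every $\eta\in(0,1/2)$. For a Gaussian model we have $r=1$, and the minimax rate is $n^{-\min(1/2,2\beta)}$. The transition is at $\beta=1/4$. Below it, the size of the original test tends to one for every radius.

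\begin{remark}[Connection to KSD estimation]
Under moment conditions, the KSD can be estimated at the optimal rate $n^{-1/2}$ \citep{cr,gog}. Theorem~\ref{thm:sharp} is compatible with this, because $\cB_\theta$ imposes no uniform moment bound. A test has to pay for the heavy-tailed members of the null even when the data are light-tailed.
\end{remark}

\section{Conclusion and Discussion}

We have strengthened the calibration theorem of \citet{lb} to a uniform statement with weaker moment conditions and half the error bound, and have characterized when it holds on the whole ball for bounded Stein kernels. A correction to the threshold gives finite-sample validity without moment conditions, at a cost of optimal order for IMQ kernels.

Two questions remain. Firstly, for unbounded kernels of order $\eta\ge1/2$ and $\theta^2<\kappa$, we have not determined whether the \emph{uncorrected} test is uniformly valid on the whole ball. When $\eta=1$, Theorem~\ref{thm:ball} shows that a failure could only come from samples for which $M_n/n$ is not small. Secondly, our bounds deteriorate as $\theta\to0$, and radii of order $n^{-1/2}$ or smaller would need a separate analysis.

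\appendix

\section{Proofs of Theoretical Results}

We use three classical inequalities. Let $\xi_1,\dots,\xi_N$ be i.i.d., let $K>0$, and let $\Phi=1-\bar\Phi$ be the standard normal distribution function.
\begin{itemize}
\item \emph{Berry--Esseen} \citep{vb}. If the $\xi_i$ are real and centered, $|\xi_i|\le B$ and $S^2=\sum\E\xi_i^2>0$, then $\sup_x|\Pr(\sum\xi_i\le xS)-\Phi(x)|\le B/S$.
\item \emph{Bernstein} \citep[Theorem 3.4]{pin}. If the $\xi_i$ are centered in a separable Hilbert space, $\|\xi_i\|\le B$ and $\sum\E\|\xi_i\|^2\le S^2$, then $\Pr(\|\sum\xi_i\|>S\sqrt{2K}+2BK/3)\le2e^{-K}$.
\item \emph{Lower tail} \citep{mau}. If $\xi_i\ge0$, then $\Pr\big(\sum\xi_i<\sum\E\xi_i-(2K\sum\E\xi_i^2)^{1/2}\big)\le e^{-K}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

For order $0$, take $u_1=0$. For bounded $u$, take $u_2=0$ and $C_0=\max(1,\tau)$. This proves the first claim.

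For the second, write $z=x-y$, and let $u^{(t)}$ be the kernel \eqref{eq:u} with $h$ replaced by $\exp(-t|z|^2/\ell^2)$. It is positive semi-definite. Differentiating the exponential, and using $1+|a|\le C\rho$ and the boundedness of $w$, gives
\[
|u^{(t)}(x,y)|\le C\rho(x)\rho(y)(1+t)\exp\big(-t|z|^2/(2\ell^2)\big),
\]
with $C$ independent of $t$. For a fixed $t>0$, the growth condition bounds this by a multiple of $\rho(y)^2$. This covers the squared-exponential kernel, with $u_2=0$.

The IMQ kernel is a Gamma mixture of these exponentials and \eqref{eq:u} is linear in $h$, so $u=\Gamma(\beta)^{-1}\int_0^\infty u^{(t)}e^{-t}t^{\beta-1}dt$. For $t_0\in[0,1]$, let $u_1$ and $u_2$ be the parts of this integral over $t>t_0$ and $t\le t_0$. Then $u_2(y,y)\le Ct_0^\beta\rho(y)^2$, and
\begin{align*}
|u_1(x,y)|&\le C\rho(x)\rho(y)\,e^{-t_0|z|^2/(4\ell^2)}\int_0^\infty(1+t)t^{\beta-1}e^{-t(1+|z|^2/(4\ell^2))}dt\\
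&\le C\rho(y)^2(1+|z|)^{r-2\beta}e^{-t_0|z|^2/(4\ell^2)} .
\end{align*}
If $2\beta\ge r$, take $t_0=0$. Otherwise let $\eta=2\beta/r$ and $t_0=\varepsilon^{2/r}$. Then $t_0^\beta=\varepsilon^\eta$, and the last display is at most $C\rho(y)^2t_0^{-(r-2\beta)/2}=C\rho(y)^2\varepsilon^{\eta-1}$.

For the third claim, let $\varepsilon=\rho(y)/\rho(x)$. We must show that $|u(x,y)|\le2C_0\varepsilon^{\eta'}\rho(x)\rho(y)$. If $\varepsilon\ge1$, this follows from the Cauchy--Schwarz inequality. If $\varepsilon<1$, use Definition~\ref{def} with this $\varepsilon$, and apply Cauchy--Schwarz to $u_2$. Both $|u_1(x,y)|$ and $|u_2(x,y)|$ are then at most $C_0\varepsilon^\eta\rho(x)\rho(y)$, and $\varepsilon^\eta\le\varepsilon^{\eta'}$. \qed

\subsection{Preliminary Results}\label{app:prelim}

\emph{Overview of the proofs.} We condition on the observation with the largest feature, a device that goes back at least to \citet{dar}. The other observations then have bounded features and follow a trimmed version of $Q$. Localization shows that trimming barely increases the KSD, and that the first-order term of the test statistic is an average of small summands. This reduces the problem to a scalar one. Lemma~\ref{lem:scalar} treats the scalar problem, Lemma~\ref{lem:q} bounds the bootstrap quantile, and Lemmas~\ref{lem:event} and~\ref{lem:trim} carry out the reduction.

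\subsubsection{Two Lemmas on the Bootstrap}

\begin{lemma}\label{lem:scalar}
Let $B>0$, let $Y_1\in[-B,B]$ be a constant, and let $Y_2,\dots,Y_n$ be i.i.d.\ in $[-B,B]$ with mean $\nu$. Let $L_n=n^{-1}\sum_{i=1}^n(Y_i-\nu)$, and let $q^\circ$ be the conditional $(1-\alpha)$-quantile of $|n^{-1}\sum_{i=1}^n(W_i-1)Y_i|$. For all $t>0$, $\gamma\in[0,1/2]$ and $K\ge1$,
\[
\Pr\big(L_n>(1-\gamma)\max(q^\circ,t)\big)\le\frac\alpha2+\gamma+71\,\frac{KB}{nt}+2e^{-K}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=KB/(nt)$. We may assume $\zeta\le1/71$. Put $N=n-1$, $G=\sum_{i\ge2}(Y_i-\nu)$ and $S^2=\E G^2$, so that $G\ge nL_n-2B$.

Suppose first that $S\sqrt{2K}\le nt/4$. Since $nt\ge71KB$, the event in the lemma implies $G>nt/2-2B\ge S\sqrt{2K}+4BK/3$. By Bernstein's inequality, this has probability at most $2e^{-K}$.

Suppose now that $S\sqrt{2K}>nt/4$. Then $\varepsilon=B/S$ satisfies $\varepsilon\le\varepsilon\sqrt K\le6\zeta$. Writing $\bar Y$ for the sample mean,
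\[
\hat S^2:=\sum_{i=1}^n(Y_i-\bar Y)^2\ge\sum_{i\ge2}(Y_i-\nu)^2-\frac{G^2}N .
\]
By the lower-tail inequality, the sum on the right is at least $S^2-\sqrt{8K}BS\ge(1-17\zeta)S^2$, except with probability $e^{-K}$. By Markov's inequality, $G^2/N\le\varepsilon S^2$ except with probability $1/(N\varepsilon)$, which is at most $\varepsilon$ because $S^2\le NB^2$. Hence
\begin{equation}\label{eq:Shat}
\hat S\ge(1-23\zeta)S\ge S/2
\end{equation}
outside an event of probability at most $e^{-K}+6\zeta$.

Given the data, $\sum_i(W_i-1)Y_i$ is a sum of $n$ i.i.d.\ centered variables bounded by $2B$, with total variance $\hat S^2$. Its absolute value exceeds $nq^\circ$ with probability at most $\alpha$. Under \eqref{eq:Shat}, the Berry--Esseen inequality therefore shows that $x=nq^\circ/\hat S$ satisfies
\[
\bar\Phi(x)\le\alpha/2+2B/\hat S\le\alpha/2+24\zeta .
\]
If the event in the lemma also occurs, then $G/S\ge cx-2\varepsilon$, where $c=(1-\gamma)(1-23\zeta)\in[1/4,1]$. Since $\sup_yy\Phi'(y)\le1/4$, we have $\bar\Phi(cx)-\bar\Phi(x)\le(1-c)x\Phi'(cx)\le1-c$. Using also $\Phi'\le1/2$, we obtain
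\[
\bar\Phi(G/S)\le\bar\Phi(x)+(1-c)+\varepsilon\le\alpha/2+\gamma+53\zeta .
\]
By the Berry--Esseen inequality for $G$, this has probability at most $\alpha/2+\gamma+53\zeta+2\varepsilon\le\alpha/2+\gamma+65\zeta$. Adding the probability that \eqref{eq:Shat} fails completes the proof.
\end{proof}

\begin{lemma}\label{lem:q}
Let $V_n=n^{-1}\sum_i\|\varphi(X_i)-\hat\mu\|^2=M_n-1-D(\X_n)^2$. Then $q_n^2\le V_n/(\alpha n)$. If $\alpha<1/4$, then also $q_n^2\ge(1-2\sqrt\alpha)V_n/n$.
\end{lemma}

\begin{proof}
We argue conditionally on the data and may assume $V_n>0$. The variable $nD_W(\X_n)$ is distributed as $\|\sum_{j=1}^n\xi_j\|$, where the $\xi_j$ are drawn independently and uniformly from the $n$ vectors $\varphi(X_i)-\hat\mu$. Its second moment is $nV_n$, so Markov's inequality gives the upper bound. Its fourth moment is
\[
n\E\|\xi_1\|^4+n(n-1)\big(V_n^2+2\E\langle\xi_1,\xi_2\rangle^2\big)\le4(nV_n)^2,
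\]
because $n\E\|\xi_1\|^4=\sum_i\|\varphi(X_i)-\hat\mu\|^4\le(nV_n)^2$. By the Paley--Zygmund inequality, $D_W(\X_n)^2>cV_n/n$ with probability at least $(1-c)^2/4$. This exceeds $\alpha$ whenever $0<c<1-2\sqrt\alpha$.
\end{proof}

\subsubsection{Conditioning on the Largest Feature}

Let $Q$ be any distribution and fix $K\ge1$. Let $F$ be the distribution function of $\rho(X)$ for $X\sim Q$. By the distributional transform \citep{rus}, we may enlarge the probability space so that $(X_i,U_i)$ are i.i.d.\ copies of a pair $(X,U)$, where $U$ is uniform on $(0,1)$ and $\rho(X)=F^{-1}(U)$ almost surely. Let $I$ be the index of the largest $U_i$, and put
\[
\cF=\sigma(I,U_I,X_I),\qquad\pi=1-U_I,\qquad T=\rho(X_I)=\max_i\rho(X_i).
\]
For the realized value of $\pi$, let $Q'$ and $Q''$ be the laws of $X$ given $U\le1-\pi$ and given $U>1-\pi$. Then $Q=(1-\pi)Q'+\pi Q''$, and $\rho\le T$ holds $Q'$-almost surely. Given $\cF$, the $n-1$ observations other than $X_I$ are i.i.d.\ from $Q'$. Define the $\cF$-measurable quantities
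\[
m=\E_{Q'}\rho^2,\qquad\bar M=\frac mK+\frac{T^2}n,\qquad
\theta'=\max(\theta,\|\mu_{Q'}\|),\qquad f=\frac{\mu_{Q'}}{\theta'}\in\cH .
\]
Let $Z=\hat\mu-\mu_{Q'}$ and $L_n=\langle f,Z\rangle=n^{-1}\sum_if(X_i)-\E_{Q'}f$. Let $q^\circ$ be the quantile of Lemma~\ref{lem:scalar} for $Y_i=f(X_i)$. That lemma applies conditionally on $\cF$, with $f(X_I)$ as the constant term, to any $\cF$-measurable $t>0$ and any $\cF$-measurable bound $B$ for $|f|$ on $\{\rho\le T\}$.

Since $\|f\|\le1$, we have $q_n\ge q^\circ$. Moreover, $2\theta'\|\hat\mu\|\le\theta'^2+\|\hat\mu\|^2\le2\theta'^2+2\theta'L_n+\|Z\|^2$. Hence
\begin{equation}\label{eq:lin}
D(\X_n)-\theta\le L_n+J_n,\qquad\text{where}\quad J_n=\theta'-\theta+\frac{\|Z\|^2}{2\theta}.
\end{equation}
If $u$ has order $\eta$, then Lemma~\ref{lem:order} gives, for all $x$ and $\eta'\in[0,\eta]$,
\begin{equation}\label{eq:f}
|f(x)|\le\frac{2C_0}\theta\,\E_{Q'}\big[\rho^{1+\eta'}\big]\,\rho(x)^{1-\eta'} .
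\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\cE$, of probability at least $1-4e^{-K}$, on which
\[
\pi\le K/n,\qquad\bar M\le5M_n,\qquad\|Z\|^2\le25K^2\bar M/n .
\]
\end{lemma}

\begin{proof}
First, $\Pr(\pi>K/n)=\max(0,1-K/n)^n\le e^{-K}$. Next, condition on $\cF$ and let $N=n-1$. Since $\E_{Q'}\rho^4\le mT^2$, the lower-tail inequality gives
\[
\sum_{i\ne I}\rho(X_i)^2\ge Nm-\sqrt{2KNmT^2}\ge Nm/2-KT^2,
\]
except with probability $e^{-K}$. In that case $nm/4\le Nm/2\le KnM_n$. As $T^2\le nM_n$, it follows that $\bar M\le5M_n$.

Finally, the vectors $\varphi(X_i)-\mu_{Q'}$ have norm at most $2T$. For $i\ne I$, they are conditionally centered, with second moment at most $m$. By Bernstein's inequality, except with probability $2e^{-K}$,
\[
n\|Z\|\le2T+\sqrt{2Knm}+4KT/3\le5K\sqrt{n\bar M},
\]
where we used $m\le K\bar M$ and $T^2\le n\bar M$.
\end{proof}

The next lemma is the step that dispenses with moment conditions. It uses the null hypothesis only through bounded functions in $\cH$.

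\begin{lemma}\label{lem:trim}
Suppose $u$ has order $\eta$ and $Q\in\cB_\theta$. Then
\begin{equation}\label{eq:trim}
\|\mu_{Q'}\|^2\le\theta^2+5C_0\pi^\eta m .
\end{equation}
Furthermore, with $\Lambda=C_0K^2\bar M/(\theta n^\eta)$, we have $J_n\le15\Lambda$ on $\cE$, and $|f(x)|\le2n\Lambda/K$ whenever $\rho(x)\le T$.
\end{lemma}

\begin{proof}
Apply Definition~\ref{def} with $\varepsilon=\pi$. Let $g=\int u_1(\cdot,y)\,Q'(dy)$, and let $\sigma$ be the norm of $g$ in the reproducing kernel Hilbert space of $u_1$, so that $\sigma^2=\E_{Q'}g$. Since $u-u_1$ is positive semi-definite, $g\in\cH$ and $\|g\|\le\sigma$ \citep[Part I, Section 7]{aro}. Thus $\E_Qg\le\theta\sigma$. Also $\sup|g|\le C_0\pi^{\eta-1}m$ and $Q'-Q=\pi(Q'-Q'')$. Therefore
\[
\sigma^2\le\theta\sigma+2C_0\pi^\eta m\le\tfrac12\theta^2+\tfrac12\sigma^2+2C_0\pi^\eta m ,
\]
that is, $\sigma^2\le\theta^2+4C_0\pi^\eta m$. On the other hand,
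\[
\|\mu_{Q'}\|^2-\sigma^2=\iint u_2\,dQ'dQ'\le\E_{Q'}u_2(X,X)\le C_0\pi^\eta m .
\]
This proves \eqref{eq:trim}.

On $\cE$ we have $\pi^\eta m\le K^2\bar Mn^{-\eta}$, so $\theta'-\theta\le(\theta'^2-\theta^2)/(2\theta)\le5\Lambda/2$. We also have $\|Z\|^2/(2\theta)\le25\Lambda/2$, and hence $J_n\le15\Lambda$. Finally, if $\rho(x)\le T$, then \eqref{eq:f} and Jensen's inequality give
\[
|f(x)|\le\frac{2C_0}\theta(K\bar M)^{(1+\eta)/2}(n\bar M)^{(1-\eta)/2}\le\frac{2C_0K\bar Mn^{1-\eta}}\theta=\frac{2n\Lambda}K .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ui}}\label{app:ui}

If $\theta^2<\kappa$, the second condition in \eqref{eq:class} holds because $\|\varphi(x)-\mu_Q\|\ge\sqrt\kappa-\theta$. If it fails for a single $Q\in\cB_\theta$, then $\hat\mu=\mu_Q$ almost surely and the test never rejects. We may thus assume both conditions.

Fix $K\ge1$ and a sequence $Q_n\in\cQ$. It suffices to prove that $\limsup_n\Pr_{Q_n}(\cR_n)\le\alpha/2+6e^{-K}$. We use the notation of Appendix~\ref{app:prelim} with $Q=Q_n$ and $n\ge2K$. Constants may depend on $K$, $\cQ$, $\theta$, $\alpha$ and $C_0$, but not on $n$.

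\emph{Step 1: a lower bound on the threshold.} Since $s\ge1$, the variables $\|\varphi(X)-\mu_{Q_n}\|\le\rho(X)+\theta$ are uniformly integrable. Truncation at a fixed level and Chebyshev's inequality then show that
\[
\|\hat\mu-\mu_{Q_n}\|\to0,\qquad
\frac1n\sum_i\|\varphi(X_i)-\mu_{Q_n}\|-\E_{Q_n}\|\varphi(X)-\mu_{Q_n}\|\to0
\]
in probability. We have $V_n^{1/2}\ge n^{-1}\sum_i\|\varphi(X_i)-\mu_{Q_n}\|-\|\hat\mu-\mu_{Q_n}\|$. Hence, with probability tending to one, $V_n\ge c$ and $D(\X_n)\le\theta+1$, so that $M_n=V_n+1+D(\X_n)^2\le CV_n$. By Lemmas~\ref{lem:q} and~\ref{lem:event}, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:t}
q_n\ge t:=c_1\sqrt{\bar M/n}
\end{equation}
on $\cE$, outside an event of probability $o(1)$.

\emph{Step 2: the error terms are $o(t)$.} For each fixed $\varepsilon>0$, we have $\Pr(T^s>\varepsilon n)\le\varepsilon^{-1}\E_{Q_n}[\rho^s\ind\{\rho^s>\varepsilon n\}]\to0$. By this and uniform integrability, there is a deterministic positive sequence $\varepsilon_n\to0$ with
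\[
\Pr(T^s>\varepsilon_nn)\to0,\qquad\E\big[\rho(X)^s\ind\{U>1-K/n\}\big]\le\varepsilon_n .
\]
We work on the event $\cA=\{\pi\le K/n,\ T^s\le\varepsilon_nn\}\in\cF$. There $\E_{Q'}\rho\le2\E_{Q_n}\rho\le C$. Let $\eta'=\min(\eta,1/2)$, so that $1-\eta'=s/2$. By Cauchy--Schwarz, $\E_{Q'}\rho^{1+\eta'}\le(m\,\E_{Q'}\rho^{2\eta'})^{1/2}\le C\bar M^{1/2}$. Then \eqref{eq:f} becomes
\[
|f(x)|\le C\bar M^{1/2}\rho(x)^{s/2}\qquad\text{for all }x .
\]
In particular, on $\{\rho\le T\}$ the function $|f|$ is bounded by $B=C(\bar M\varepsilon_nn)^{1/2}$, and $B/(nt)\le C\sqrt{\varepsilon_n}$.

If $\theta'>\theta$, then $\E_{Q'}f=\theta'$, and so $\theta\ge\E_{Q_n}f=(1-\pi)\theta'+\pi\E_{Q''}f$. Using Cauchy--Schwarz again, and then $\bar M\ge1/K$, we find
\[
\theta'-\theta\le2\pi\theta+2\pi\E_{Q''}|f|
\le\frac{2K\theta}n+C\bar M^{1/2}\Big(\frac{K\varepsilon_n}n\Big)^{1/2}
\le C\big(n^{-1/2}+\sqrt{\varepsilon_n}\big)\,t .
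\]
Next, $m\le T\,\E_{Q'}\rho\le CT$ and $T\le T^s\le\varepsilon_nn$, so $\bar M/n\le C\varepsilon_n$. On $\cE\cap\cA$, this gives $\|Z\|^2\le C\bar M/n\le C\sqrt{\varepsilon_n}\,t$. Altogether, $J_n\le\gamma_nt$ on $\cE\cap\cA$, for a deterministic sequence $\gamma_n\to0$.

\emph{Step 3: conclusion.} Suppose that $\cR_n$, $\cE$, $\cA$ and \eqref{eq:t} all hold. By \eqref{eq:lin}, $L_n>q_n-\gamma_nt\ge(1-\gamma_n)\max(q^\circ,t)$. Since $\Pr(\cE\setminus\cA)\to0$, applying Lemma~\ref{lem:scalar} conditionally on $\cF$, on the event $\cA$, yields
\[
\Pr\nolimits_{Q_n}(\cR_n)\le4e^{-K}+o(1)+\frac\alpha2+\gamma_n+C\sqrt{\varepsilon_n}+2e^{-K}.
\]
This proves the calibration claim.

\emph{Consistency.} If $\E_Q\rho^j<\infty$ for some $j\in[1,2)$, then $T=o(n^{1/j})$ almost surely by the Borel--Cantelli lemma. Thus
\begin{equation}\label{eq:MZ}
M_n\le T^{2-j}\cdot\frac1n\sum_i\rho(X_i)^j=o(n^{2/j-1})\qquad\text{almost surely}.
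\end{equation}
With $j=1$, Lemma~\ref{lem:q} gives $q_n^2\le M_n/(\alpha n)\to0$. By the strong law of large numbers in $\cH$, $D(\X_n)\to D(Q,P)>\theta$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\emph{Small radius.} Constants depend only on $(C_0,\theta,\kappa,\alpha)$. By enlarging $C$, we may assume that $\delta$ is below any given constant. Fix $Q\in\cB_\theta$, take $K=\log(1/\delta)$, and let $\cA=\{\bar M\le5\delta n\}\in\cF$. Then $\cE\cap\{M_n\le\delta n\}\subseteq\cA$.

On $\cE\cap\cA$, Lemmas~\ref{lem:event} and~\ref{lem:trim} give $D(\X_n)\le\theta'+\|Z\|\le\theta+CK^2\sqrt\delta$. For small $\delta$, this implies $D(\X_n)^2\le(\theta^2+\kappa)/2$. Since $M_n\ge1+\kappa$, we get
\[
V_n=M_n-1-D(\X_n)^2\ge\frac{\kappa-\theta^2}{2(1+\kappa)}\,M_n .
\]
By Lemma~\ref{lem:q}, $q_n\ge t:=c_1(\bar M/n)^{1/2}$ on $\cE\cap\cA$, for a constant $c_1>0$. On $\cA$ we have $15\Lambda/t\le\gamma$, where $\gamma=CK^2\sqrt\delta$ is at most $1/2$ for small $\delta$. By \eqref{eq:lin} and Lemma~\ref{lem:trim}, the event $\cR_n\cap\cE\cap\cA$ implies $L_n>(1-\gamma)\max(q^\circ,t)$. Applying Lemma~\ref{lem:scalar} on $\cA$, with $B=2n\Lambda/K$, gives
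\[
\Pr\nolimits_Q\big(\cR_n\cap\{M_n\le\delta n\}\big)\le\frac\alpha2+\gamma+\frac{142}{15}\gamma+6\delta ,
\]
which is the stated bound. If $u$ is bounded, then $M_n\le1+\tau$, and we take $\delta=(1+\tau)/n$ for large $n$.

\emph{Large radius.} If $\theta^2\ge\tau$, then $D(\X_n)\le\theta$ and the test never rejects. Let $\kappa\le\theta^2<\tau$. The range of the continuous function $x\mapsto u(x,x)$ is an interval with endpoints $\kappa$ and $\tau$. So there are points $z_j$ with $\|\varphi(z_j)\|>\theta$ and $v_j:=\theta/\|\varphi(z_j)\|\to1$. By Stein's identity, $Q_j=v_j\delta_{z_j}+(1-v_j)P$ satisfies $D(Q_j,P)=\theta$. With probability $v_j^n$, all observations equal $z_j$, in which case $q_n=0$ and $D(\X_n)>\theta$. Letting $j\to\infty$ gives $\Size_n=1$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Fix $Q\in\cB_\theta$ and take $K=\log\lambda\ge1$. We may assume $\lambda\ge150K^2$, since otherwise the bound exceeds one. Let $t=\lambda\Lambda/(10K^2)$, which is $\cF$-measurable. On $\cE$, Lemmas~\ref{lem:event} and~\ref{lem:trim} give
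\[
\frac{\lambda C_0M_n}{\theta n^\eta}\ge\frac{\lambda\Lambda}{5K^2}=2t,\qquad J_n\le15\Lambda\le t .
\]
By \eqref{eq:lin}, the event $\cR_n^\lambda\cap\cE$ implies $L_n>q_n+t\ge\max(q^\circ,t)$. Apply Lemma~\ref{lem:scalar} with $\gamma=0$ and $B=2n\Lambda/K$, so that $KB/(nt)=20K^2/\lambda$. We obtain
\[
\Pr\nolimits_Q(\cR_n^\lambda)\le\frac\alpha2+\frac{1420K^2}\lambda+6e^{-K}\le\frac\alpha2+\frac{1500\log^2\lambda}\lambda .
\]

For the power bound, note that if the test does not reject, then by Lemma~\ref{lem:q},
\[
\Delta\le\|\hat\mu-\mu_Q\|+\sqrt{\frac{M_n}{\alpha n}}+\frac{\lambda C_0M_n}{\theta n^\eta}.
\]
Since $\E\|\hat\mu-\mu_Q\|^2\le A/n$ and $\E M_n\le A$, Markov's inequality gives the claim. For consistency, take $\Delta=D(Q,P)-\theta$. By \eqref{eq:MZ} with $j=2/(1+\eta)$, we have $M_n=o(n^\eta)$ almost surely. Together with the strong law, this shows that the right-hand side above tends to zero almost surely. \qed

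\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Overview of the proof.} We take a contaminated model just outside the ball, and move it inside by adding a distant component that is too rare to be sampled. Spreading mass far from the origin to keep its KSD small is an idea of \citet[Theorem 6]{gm}. Here we also place that mass where it correlates negatively with the contamination.

By \eqref{eq:diss}, $\rho(x)\asymp(1+|x|)^r$, so Lemma~\ref{lem:order} gives the order of $u$. Integrating \eqref{eq:diss} along rays gives $p(x)\le C\exp(-c|x|^{r+1})$, so $P$ has moments of all orders. The upper bound on $\Delta_n^*$ follows from Theorem~\ref{thm:finite}, with $\lambda\ge3$ chosen so that $1500\lambda^{-1}\log^2\lambda\le\alpha/2$.

\emph{Step 1: the alternatives.} Fix $z$ with $\bs_p(z)\ne0$ and $\|\varphi(z)\|\ge2\theta$. For $\Delta\in[0,\theta/2]$, let
\[
Q^\Delta=(1-v)P+v\delta_z,\qquad v=\frac{\theta+\Delta}{\|\varphi(z)\|}.
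\]
Then $D(Q^\Delta,P)=\theta+\Delta$ and $\E_{Q^\Delta}\rho^2\le A_0:=\E_P\rho^2+\rho(z)^2$. We take $A\ge A_0$. The $\chi^2$-divergence of $Q^\Delta$ from $Q^0\in\cB_\theta$ is a constant multiple of $\Delta^2$. By Pinsker's inequality, their $n$-fold products are within total variation distance $C\sqrt n\Delta$. A level-$\alpha$ test thus has power at most $\alpha+C\sqrt n\Delta$ at $Q^\Delta$, and $\Delta_n^*\ge cn^{-1/2}$. This proves the first claim when $\eta\ge1/2$.

\emph{Step 2: the distant component.} From now on $\eta=2\beta/r<1/2$, so that $2\beta<r/2\le d$. Let $e=\bs_p(z)/|\bs_p(z)|$. Let $R_L$ be the uniform distribution on the Euclidean ball with center $Le$ and radius $\varepsilon L$. For $x$ in this ball, $\big|e-x/|x|\big|\le2\varepsilon$. So if $\varepsilon$ is a small enough constant and $L$ is large, \eqref{eq:diss} gives $e^\top\bs_p(x)\le-cL^r$. The IMQ kernel satisfies $|\nabla h(y)|+|\nabla^\top\nabla h(y)|\le Ch(y)/(1+|y|)$. By \eqref{eq:u}, for large $L$ and distinct $x,x'$ in the ball,
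\[
u(x,z)=h(x-z)\big(\bs_p(x)^\top\bs_p(z)+O(L^{r-1})\big)\le-cL^{r-2\beta},\qquad
|u(x,x')|\le CL^{2r}|x-x'|^{-2\beta}.
\]
We integrate these bounds against $R_L$, using $2\beta<d$ for the second. With $S=L^r$, this gives
\[
\langle\mu_{R_L},\varphi(z)\rangle\le-cS^{1-\eta},\qquad\|\mu_{R_L}\|^2\le CS^{2-\eta}.
\]
For $\omega\in(0,1/2]$, let $\tilde Q=(1-\omega)Q^\Delta+\omega R_L$. Its mean feature is $(1-\omega)v\varphi(z)+\omega\mu_{R_L}$, and $v\ge\theta/\|\varphi(z)\|$. Hence
\[
D(\tilde Q,P)^2\le(\theta+\Delta)^2-c\,\omega S^{1-\eta}+C\omega^2S^{2-\eta}
\le\theta^2+3\theta\Delta-\omega S^{1-\eta}(c-C\omega S).
\]
It follows that there are constants $c_2,c_3>0$, with $c_2c_3\le\theta/2$, such that for all large $S$,
\begin{equation}\label{eq:inball}
\omega S\le c_2\quad\text{and}\quad\Delta=c_3\,\omega S^{1-\eta}\qquad\Longrightarrow\qquad\tilde Q\in\cB_\theta .
\end{equation}
The $n$-fold products of $\tilde Q$ and $Q^\Delta$ are within total variation distance $n\omega$.

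\emph{Step 3: the minimax rate.} In \eqref{eq:inball}, take $\omega=(1-2\alpha)/(2n)$ and $S=c_2/\omega$, so that $\Delta\asymp n^{-\eta}$. Any test of level $\alpha$ on $\cB_\theta$ has power at most $\alpha+n\omega=1/2<1-\alpha$ at $Q^\Delta$. Therefore $\Delta_n^*\ge cn^{-\eta}$ for large $n$.

\emph{Step 4: the moment order.} In \eqref{eq:inball}, take $\omega=1/(n\log n)$ and $S=c_2\omega^{-1/s'}$, and let $Q_n=\tilde Q$ for large $n$. Since $s'\ge1$, we have $\omega S\le c_2$, so $Q_n\in\cB_\theta$. Each $Q_n$ has moments of all orders, and $\E_{Q_n}\rho^{s'}\le A_0+C\omega S^{s'}\le C$. Moreover, $\Delta\asymp\omega^{1-(1-\eta)/s'}$, and this exponent is less than $1/2$ because $s'<2-2\eta$. Thus $\sqrt n\Delta\to\infty$, and the power bound of Theorem~\ref{thm:finite} with $\lambda=0$ shows that $\Pr_{Q^\Delta}(\cR_n)\to1$. Since $n\omega\to0$, we conclude that $\Pr_{Q_n}(\cR_n)\to1$. \qed

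\end{document}
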